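\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
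\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lasso}{\mathrm{L}}
\newcommand{\Slope}{\mathrm{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[An elementary proof for sparse OU drift estimation]{An elementary proof of the optimality of Lasso and Slope for Ornstein--Uhlenbeck processes with i.i.d.~paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakakita (2025) showed that Lasso and Slope estimate a sparse Ornstein--Uhlenbeck drift from i.i.d.~paths at the minimax rate.
We give a short, self-contained proof of the upper and lower bounds, with explicit constants.
It uses no generic chaining, Malliavin calculus, or packing lemma, and one argument covers both estimators.
\end{abstract}

\maketitle

\section{Introduction}

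Longitudinal studies often follow many individuals for a short time, so that inference on the dynamics has to rely on replication and cannot rely on ergodicity.
A basic model for such data consists of $N$ independent and identically distributed (i.i.d.) paths of a $d$-dimensional Ornstein--Uhlenbeck (OU) process.
When the drift matrix has $s$ non-zero entries, \citet{nakakita2025} proves sharp oracle inequalities for Lasso and Slope, which give the $\ell^{2}$ rate $\sqrt{s\log(ed^{2}/s)/N}$, and a matching minimax lower bound.
Three features make these inequalities delicate: the logarithm is $\log(ed^{2}/s)$, the tuning parameters do not depend on the confidence level, and the confidence level enters the error additively.

This study revisits the proof, which draws on several substantial results.
The sample second moment matrix is controlled by a Wiener chaos decomposition and the Malliavin calculus bound of \citet{nourdin2009}.
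The martingale term is controlled by a deviation inequality of \citet{dexheimer2024}, which rests on Talagrand's generic chaining and a Gaussian width estimate.
The lower bound uses a packing of sparse antisymmetric matrices and a multiple testing theorem from \citet{tsybakov2009}.

Our main contribution is a proof of the same results, at full strength, that needs none of these tools.
The central step concerns the martingale term.
The $k$-th squared Slope weight, $\log(2d^{2}/k)$, is essentially the cost per entry of a union bound over all supports of size $k$.
One union bound over all supports therefore splits the martingale term into a few large entries, whose $\ell^{2}$-norm is small, and remaining entries, which are dominated one by one by the Slope weights (Lemma~\ref{lem:martingale}).
Both oracle inequalities follow from this splitting by a single computation without case distinctions.

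The other two parts also become shorter.
For the second moment matrix, Jensen's inequality in time shows that each path contributes a subexponential variable, and independence of the paths does the rest.
For the lower bound, we use drift matrices with $\bfA^{2}=\bfO$, whose Kullback--Leibler divergence from Brownian motion takes one line to compute, and we replace packing and testing by Jensen's inequality.
The rates are not new, but the statements improve slightly: all constants are explicit, and the lower bound no longer requires $s\ge2d$.

\subsection{Literature reviews}

Sparse drift estimation from one long ergodic OU path is studied by \citet{gaiffas2019} and \citet{ciolek2020}.
\citet{dexheimer2024} obtain the optimal logarithm with tuning free of the confidence level, by adapting the regression theory of \citet{bellec2018}.
Their paper and \citet{nakakita2025} are the closest to ours, and both go through generic chaining.
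More recently, \citet{dexheimer2026} treat discrete observations of L\'evy-driven processes, and \citet{marushkevych2026frac} treat fractional noise with a tuning parameter that depends on the confidence level.

Other ways around chaining are known.
For Gaussian regression, \citet{bellec2018} use Gaussian concentration, which does not apply directly to our non-Gaussian martingale term.
\citet{rigollet2023} give an elementary analysis of Slope, but the confidence level enters it multiplicatively (see their Remark~2.23).
The subgaussian comparison theorem, for which \citet{song2026} give a short proof, offers a reduction to the Gaussian case, after which the Gaussian estimate still has to be proved.
Our argument needs neither step.

The individual devices that we combine are classical.
Averaging an exponential moment over a Gaussian parameter is the method of mixtures \citep{delapena2009,hsu2012}, which \citet{marushkevych2026rank} apply to OU processes with low-rank drift.
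Weighted union bounds over supports come from model selection \citep{birge2001}.
Bounding an order statistic by the average of the larger ones appears in \citet{bellec2018} and \citet{lecue2018}.
Our deterministic step is a streamlined form of that of \citet{bellec2018}, including their Lemma~A.1; see also \citet{koltchinskii2011} and \citet{feng2019}.
The lower bound combines a block prior, as in \citet{su2016}, with a Fano-type argument without packings, in the spirit of \citet{duchi2013}.

\subsection{Notation}

For matrices, $\langle\bfA,\bfB\rangle=\tr(\bfA^{\top}\bfB)$, $\|\cdot\|_{p}$ is the entrywise $\ell^{p}$-norm, $\|\cdot\|_{0}$ counts non-zero entries, and $\|\cdot\|_{\op}$ is the operator norm.
The matrix $\bfB_{|J}$ agrees with $\bfB$ on a set $J$ of positions and vanishes elsewhere.
For $\bfB\in\R^{d\times d}$, we write $B_{1}^{\sharp}\ge\dots\ge B_{d^{2}}^{\sharp}$ for the ordered absolute values of its entries, and set
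\[
\|\bfB\|_{\ast}=\sum_{j=1}^{d^{2}}\lambda_{j}B_{j}^{\sharp},\qquad \lambda_{j}=\sqrt{\log(2d^{2}/j)}.
\]
The subgaussian norm of a random variable is $\|X\|_{\psi_{2}}=\inf\{u>0\colon\E[\exp(X^{2}/u^{2})]\le2\}$.

\subsection{Paper organization}

Section~\ref{sec:problem} defines the model and the estimators, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses the scope of the method.
Appendices~\ref{app:preliminary} and~\ref{app:main} contain the whole proof.
Appendix~\ref{app:large}, which the main results do not use, covers the supplementary theorem of \citet{nakakita2025} for large $d$.

\section{Problem setup}\label{sec:problem}

We observe, continuously on $[0,T]$, the solutions of
\[
\diff\bx_{i}(t)=\bfA_{0}\bx_{i}(t)\diff t+\diff\bw_{i}(t),\qquad \bx_{i}(0)=\bxi_{i},\qquad i=1,\dots,N.
\]
Here $\bfA_{0}\in\R^{d\times d}$ is unknown, and the $\bw_{i}$ are independent standard Wiener processes in $\R^{d}$, independent of the initial values.
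The negative log-likelihood per path is
\[
\Loss_{N}(\bfA)=\frac{1}{N}\sum_{i=1}^{N}\left(\frac12\int_{0}^{T}\|\bfA\bx_{i}(t)\|_{2}^{2}\diff t-\int_{0}^{T}(\bfA\bx_{i}(t))^{\top}\diff\bx_{i}(t)\right).
\]
The Lasso \citep{tibshirani1996} and Slope \citep{bogdan2015} estimators are
\[
\hat{\bfA}_{\Lasso}\in\argmin_{\bfA\in\R^{d\times d}}\{\Loss_{N}(\bfA)+\lambda_{\Lasso}\|\bfA\|_{1}\},\qquad
\hat{\bfA}_{\Slope}\in\argmin_{\bfA\in\R^{d\times d}}\{\Loss_{N}(\bfA)+\lambda_{\Slope}\|\bfA\|_{\ast}\}.
\]
We measure prediction errors by
\[
\|\bfB\|_{\bx}^{2}:=\frac1N\sum_{i=1}^{N}\int_{0}^{T}\|\bfB\bx_{i}(t)\|_{2}^{2}\diff t=\tr(\bfB\hat{\bfC}_{N}\bfB^{\top}),
\qquad
\hat{\bfC}_{N}:=\frac1N\sum_{i=1}^{N}\int_{0}^{T}\bx_{i}(t)\bx_{i}(t)^{\top}\diff t .
\]

\section{Theoretical results}\label{sec:results}

The five statements below carry the same numbers as their counterparts in \citet{nakakita2025}.

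\subsection{Assumptions}

We work under the assumption of that paper, which does not require centred initial values.

\begin{assumption}\label{assm}
The $\bxi_{i}$ are i.i.d.\ with finite $\bSigma=\E[\bxi_{1}\bxi_{1}^{\top}]$, and there is $K\ge1$ such that $\|\bv^{\top}\bxi_{1}\|_{\psi_{2}}\le K(\bv^{\top}\bSigma\bv)^{1/2}$ for all $\bv\in\R^{d}$.
\end{assumption}

Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme eigenvalues of $\bfC_{\infty}=\E[\hat{\bfC}_{N}]$, and put
\[
\kappa^{\ast}=\kappa_{\max}+\frac{\kappa_{\min}}{2},\qquad
\beta=Te^{2T\|\bfA_{0}\|_{\op}}\left(K\|\bSigma\|_{\op}^{1/2}+2T^{1/2}\right)^{2},\qquad
\delta_{N}=2\cdot9^{d}\exp\left(-\frac{N\kappa_{\min}^{2}}{64\beta^{2}}\right).
\]
For $t\in[0,T]$, the singular values of $e^{t\bfA_{0}}$ lie between $e^{-T\|\bfA_{0}\|_{\op}}$ and $e^{T\|\bfA_{0}\|_{\op}}$. Hence the formula
\begin{equation}\label{eq:solution}
\bx_{i}(t)=e^{t\bfA_{0}}\bxi_{i}+\int_{0}^{t}e^{(t-t')\bfA_{0}}\diff\bw_{i}(t')
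\end{equation}
and the It\^o isometry give $\frac12T^{2}e^{-2T\|\bfA_{0}\|_{\op}}\le\kappa_{\min}\le\kappa_{\max}\le\beta$.
In particular, $\delta_{N}\le2\cdot9^{d}e^{-N/c}$ for a constant $c$ depending only on $T$, $\|\bfA_{0}\|_{\op}$, $K$, and $\|\bSigma\|_{\op}$.

\subsection{Upper bounds for errors}

Fix $s\in\{1,\dots,d^{2}\}$ and $\epsilon_{0}\in(0,1)$, and write
\[
\bar{s}=s\vee\frac{\log(4/\epsilon_{0})}{\log(2ed^{2}/s)}.
\]
We begin with Lasso.

\begin{proposition}\label{prop:lasso}
Let Assumption~\ref{assm} hold and $\lambda_{\Lasso}\ge10\sqrt{\kappa^{\ast}\log(2ed^{2}/s)/N}$.
With probability at least $1-\epsilon_{0}/2-\delta_{N}$, every $\bfA$ with $\|\bfA\|_{0}\le s$ satisfies
\[
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{\bx}^{2}+\lambda_{\Lasso}\|\hat{\bfA}_{\Lasso}-\bfA\|_{1}
\le\|\bfA-\bfA_{0}\|_{\bx}^{2}+\Delta_{\Lasso},\qquad
\Delta_{\Lasso}:=\frac{8\lambda_{\Lasso}^{2}\bar{s}}{\kappa_{\min}}.
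\]
\end{proposition}

\begin{corollary}\label{cor:lasso}
If moreover $\|\bfA_{0}\|_{0}\le s$, then with probability at least $1-\epsilon_{0}/2-\delta_{N}$,
\[
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{\bx}^{2}\le\Delta_{\Lasso},\qquad
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{2}^{2}\le\frac{2\Delta_{\Lasso}}{\kappa_{\min}},\qquad
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{1}\le\frac{\Delta_{\Lasso}}{\lambda_{\Lasso}}.
\]
\end{corollary}

For Slope, the tuning parameter does not involve $s$.

\begin{proposition}\label{prop:slope}
Let Assumption~\ref{assm} hold and $\lambda_{\Slope}\ge10\sqrt{\kappa^{\ast}/N}$.
With probability at least $1-\epsilon_{0}/2-\delta_{N}$, every $\bfA$ with $\|\bfA\|_{0}\le s$ satisfies
\[
\|\hat{\bfA}_{\Slope}-\bfA_{0}\|_{\bx}^{2}+\lambda_{\Slope}\|\hat{\bfA}_{\Slope}-\bfA\|_{\ast}
\le\|\bfA-\bfA_{0}\|_{\bx}^{2}+\Delta_{\Slope},\qquad
\Delta_{\Slope}:=\frac{8\lambda_{\Slope}^{2}\bar{s}\log(2ed^{2}/s)}{\kappa_{\min}}.
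\]
\end{proposition}

\begin{corollary}\label{cor:slope}
If moreover $\|\bfA_{0}\|_{0}\le s$, then with probability at least $1-\epsilon_{0}/2-\delta_{N}$,
\begin{gather*}
\|\hat{\bfA}_{\Slope}-\bfA_{0}\|_{\bx}^{2}\le\Delta_{\Slope},\qquad
\|\hat{\bfA}_{\Slope}-\bfA_{0}\|_{2}^{2}\le\frac{2\Delta_{\Slope}}{\kappa_{\min}},\\
\sqrt{\log2}\,\|\hat{\bfA}_{\Slope}-\bfA_{0}\|_{1}\le\|\hat{\bfA}_{\Slope}-\bfA_{0}\|_{\ast}\le\frac{\Delta_{\Slope}}{\lambda_{\Slope}}.
\end{gather*}
\end{corollary}

\begin{remark}
To recover the statements of \citet{nakakita2025}, take $s=\|\bfA_{0}\|_{0}$, set the universal constant $c_{\Lasso}$ there equal to $5$, and write $\lambda_{\Slope}=2c_{\Slope}/\sqrt{N}$.
The remainders $\Delta_{\Lasso}$ and $\Delta_{\Slope}$ are then exactly the original ones.
Our $\delta_{N}$ is at most the corresponding term in either original proposition, for a suitable value of the unspecified constant $c$ there.
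The last two bounds of the original Corollary~3.4 are printed with $c_{\Slope}^{2}$.
We read this as a misprint for $c_{\Slope}$, which is what the original Proposition~3.3 yields and what appears in Corollary~2.5 of \citet{dexheimer2024}.
\end{remark}

\subsection{Lower bounds for errors}

We write $\Pr_{\bfA}$ and $\E_{\bfA}$ when the true drift is $\bfA$. The initial law does not vary with $\bfA$.

\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $s\in\{1,\dots,d^{2}\}$, let the $\bxi_{i}$ be i.i.d.\ with finite second moment matrix $\bSigma$, and put
\[
a=\sqrt{\frac{\log(ed^{2}/s)}{N(T^{2}+2T\|\bSigma\|_{\op})}}.
\]
For every estimator $\hat{\bfA}$, there is a matrix $\bfA$ with $\|\bfA\|_{0}\le s$ and $\|\bfA\|_{\infty}\le a$ such that
\[
\Pr_{\bfA}\left(\|\hat{\bfA}-\bfA\|_{p}\ge\frac{s^{1/p}a}{1280}\ \text{ for all }p\in[1,\infty]\right)\ge\frac13.
\]
\end{proposition}

The original statement concerns $d\ge4$, $s\ge2d$, $T=1$, and $\bxi_{i}=\mathbf{0}$, where $s^{1/p}a$ equals $\psi:=s^{1/p}\sqrt{\log(ed^{2}/s)/N}$.
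If $\ell\colon[0,\infty)\to[0,\infty)$ is non-decreasing and $\ell(u_{0})>0$ for some $u_{0}>0$, we obtain it in the form
\[
\inf_{\hat{\bfA}}\sup_{\|\bfA\|_{0}\le s}\E_{\bfA}\left[\ell\left(1280u_{0}\psi^{-1}\|\hat{\bfA}-\bfA\|_{p}\right)\right]\ge\frac{\ell(u_{0})}{3}.
\]
For $p=2$, this matches Corollaries~\ref{cor:lasso} and~\ref{cor:slope} with the smallest admissible tuning parameters.
Note also that $\|\bfA\|_{\op}\le a\sqrt{s}$ in Proposition~\ref{prop:lower}.
Thus, when $N\ge s\log(ed^{2}/s)$, the lower bound holds on a class over which the constants of the upper bounds are uniform.

\section{Concluding remarks}\label{sec:conclusion}

We have derived the minimax optimality of Lasso and Slope from exponential moments, union bounds, and convexity.
Let us comment on the scope of each part.
(i) Lemma~\ref{lem:martingale} uses the model only through the moment bound \eqref{eq:mgf}, so it applies to any score satisfying that bound.
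Its scale is the largest eigenvalue of the second moment matrix, as in \citet{dexheimer2024} and \citet{nakakita2025}.
It does not recover Theorem~4.1 of \citet{bellec2018} for Gaussian regression, whose scale is the largest diagonal entry.
(ii) Lemma~\ref{lem:eigen} and Proposition~\ref{prop:lower} are tailored to repeated measurements.
The former uses independence between paths and the latter uses non-stable drifts, so neither replaces its ergodic analogue.

\appendix

\section{Proofs of preliminary results}\label{app:preliminary}

Substituting the equation for $\diff\bx_{i}$ into $\Loss_{N}$ gives
\begin{equation}\label{eq:loss}
\Loss_{N}(\bfA)=\frac12\|\bfA-\bfA_{0}\|_{\bx}^{2}-\frac12\|\bfA_{0}\|_{\bx}^{2}-\langle\bfM_{N},\bfA\rangle,
\qquad
\bfM_{N}:=\frac1N\sum_{i=1}^{N}\int_{0}^{T}\diff\bw_{i}(t)\,\bx_{i}(t)^{\top}.
\end{equation}
We prove one lemma for $\bfD:=\hat{\bfC}_{N}-\bfC_{\infty}$ and one for $\bfM_{N}$.

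\subsection{Eigenvalue behaviours}

The main results need only the case $V=\R^{d}$ of the next lemma.

\begin{lemma}\label{lem:eigen}
Under Assumption~\ref{assm}, for any $k$-dimensional subspace $V\subset\R^{d}$ and $u\in(0,\beta]$,
\[
\Pr\left(\sup_{\bv\in V,\,\|\bv\|_{2}=1}|\bv^{\top}\bfD\bv|>u\right)\le2\cdot9^{k}\exp\left(-\frac{Nu^{2}}{16\beta^{2}}\right).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\bv$.
A centred Gaussian variable has $\psi_{2}$-norm at most twice its standard deviation, so \eqref{eq:solution} and the triangle inequality give $\|\bv^{\top}\bx_{i}(t)\|_{\psi_{2}}^{2}\le\beta/T$.
By Jensen's inequality, the i.i.d.\ variables $Y_{i}=\beta^{-1}\int_{0}^{T}(\bv^{\top}\bx_{i}(t))^{2}\diff t$ satisfy
\[
\E[e^{Y_{i}}]\le\frac1T\int_{0}^{T}\E\left[\exp\left(\frac{(\bv^{\top}\bx_{i}(t))^{2}}{\beta/T}\right)\right]\diff t\le2 .
\]
For $|\theta|\le1$ and $y\ge0$, the exponential series gives $e^{\theta y}\le1+\theta y+\theta^{2}(e^{y}-1)$.
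Hence $\E[e^{\theta Y_{i}}]\le\exp(\theta\E[Y_{i}]+\theta^{2})$.
Since $\bv^{\top}\bfD\bv=(\beta/N)\sum_{i}(Y_{i}-\E[Y_{i}])$, Chernoff's bound with $\theta=\pm u/(4\beta)$ yields
\[
\Pr\left(|\bv^{\top}\bfD\bv|>u/2\right)\le2\exp\left(-Nu^{2}/(16\beta^{2})\right).
\]
The unit sphere of $V$ has a $(1/4)$-net of at most $9^{k}$ points \citep[Corollary~4.2.13]{vershynin2018}.
As $\bfD$ is symmetric and $\bv^{\top}\bfD\bv-\bv_{0}^{\top}\bfD\bv_{0}=(\bv-\bv_{0})^{\top}\bfD(\bv+\bv_{0})$, the supremum over the sphere is at most twice the maximum over the net.
A union bound over the net finishes the proof.
\end{proof}

Thus the event $Q_{N}=\{\|\bfD\|_{\op}\le\kappa_{\min}/2\}$ has probability at least $1-\delta_{N}$. On this event,
\begin{equation}\label{eq:norms}
\frac{\kappa_{\min}}{2}\|\bfB\|_{2}^{2}\le\|\bfB\|_{\bx}^{2}\le\kappa^{\ast}\|\bfB\|_{2}^{2}\qquad\text{for all }\bfB\in\R^{d\times d}.
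\end{equation}

\subsection{Tail bounds for the martingale term}

Let $\phi(k)=k\log(2ed^{2}/k)=k(1+\lambda_{k}^{2})$.

\begin{lemma}\label{lem:martingale}
Let $\tau\ge\phi(s)$. On $Q_{N}$, outside an event of probability at most $2e^{-\tau}$,
\[
\langle\bfM_{N},\bfB\rangle\le5\sqrt{\frac{\kappa^{\ast}}{N}}\Bigg(\sqrt{\tau}\,\|\bfB\|_{2}+\sum_{j>s}\lambda_{j}B_{j}^{\sharp}\Bigg)\qquad\text{for all }\bfB\in\R^{d\times d}.
\]
\end{lemma}

\begin{proof}
(Step i) Put $\bfG=\sqrt{N/\kappa^{\ast}}\,\bfM_{N}$.
For fixed $\bfB$, the variable $\langle\bfG,\bfB\rangle$ is the terminal value of a continuous martingale starting at zero.
Its quadratic variation is $\|\bfB\|_{\bx}^{2}/\kappa^{\ast}$, which is at most $\|\bfB\|_{2}^{2}$ on $Q_{N}$.
Its stochastic exponential is a positive local martingale and so has mean at most one. Therefore
\begin{equation}\label{eq:mgf}
\E\left[e^{\langle\bfG,\bfB\rangle}\ind_{Q_{N}}\right]\le e^{\|\bfB\|_{2}^{2}/2}.
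\end{equation}
Given a set $J$ of $k$ positions, average \eqref{eq:mgf} over $\bfB$ with independent $\mathcal{N}(0,2/5)$ entries on $J$ and zeros elsewhere. This gives
\[
\E\left[e^{\|\bfG_{|J}\|_{2}^{2}/5}\ind_{Q_{N}}\right]\le(5/3)^{k/2}\le(4/3)^{k}.
\]
There are $\binom{d^{2}}{k}\le(ed^{2}/k)^{k}=2^{-k}e^{\phi(k)}$ such sets.
By Markov's inequality and a union bound over all non-empty $J$, we have on $Q_{N}$
\begin{equation}\label{eq:topk}
\sum_{j\le k}(G_{j}^{\sharp})^{2}\le5(\phi(k)+\tau)\qquad\text{for all }k=1,\dots,d^{2},
\end{equation}
outside an event of probability at most $e^{-\tau}\sum_{k\ge1}(2/3)^{k}=2e^{-\tau}$.

(Step ii) Suppose that \eqref{eq:topk} holds, and let $m$ be the largest $k\le d^{2}$ with $\phi(k)\le\tau$.
Then $m\ge s$ and $\sum_{j\le m}(G_{j}^{\sharp})^{2}\le10\tau$.
For $k>m$, we have $\tau<\phi(k)$ and $\lambda_{k}^{2}\ge\log2>2/3$, so
\[
(G_{k}^{\sharp})^{2}\le\frac1k\sum_{j\le k}(G_{j}^{\sharp})^{2}\le10(1+\lambda_{k}^{2})\le25\lambda_{k}^{2}.
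\]
The rearrangement and Cauchy--Schwarz inequalities now give
\[
\langle\bfG,\bfB\rangle\le\sum_{j}G_{j}^{\sharp}B_{j}^{\sharp}\le\sqrt{10\tau}\,\|\bfB\|_{2}+5\sum_{j>m}\lambda_{j}B_{j}^{\sharp},
\]
which implies the claim.
\end{proof}

\section{Proofs of main results}\label{app:main}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Propositions~\ref{prop:lasso} and~\ref{prop:slope}]
Both penalties have the form $h(\bfB)=\sum_{j}\mu_{j}B_{j}^{\sharp}$ with non-increasing positive weights. We take
\[
\text{Lasso: }\ \mu_{j}=\lambda_{\Lasso},\ \ \gamma=\frac{\lambda_{\Lasso}}{\sqrt{\log(2ed^{2}/s)}};
\qquad
\text{Slope: }\ \mu_{j}=\lambda_{\Slope}\lambda_{j},\ \ \gamma=\lambda_{\Slope}.
\]
In both cases, using $s!\ge(s/e)^{s}$ for Slope, we have
\begin{equation}\label{eq:weights}
\gamma\ge10\sqrt{\kappa^{\ast}/N},\qquad\sum_{j\le s}\mu_{j}^{2}\le\gamma^{2}\phi(s),\qquad\mu_{j}\ge\gamma\lambda_{j}\ \text{ for }j>s.
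\end{equation}
By the rearrangement inequality, $h(\bfB)$ is the maximum of $\sum_{j}\mu_{j}|B_{j}|$ over all enumerations $B_{1},\dots,B_{d^{2}}$ of the entries.
In particular, $h$ is convex.

Let $\hat{\bfA}$ minimize $F=\Loss_{N}+h$, let $\|\bfA\|_{0}\le s$, and put $\bfB=\hat{\bfA}-\bfA$.
By \eqref{eq:loss}, for $\theta\in(0,1)$,
\[
F(\hat{\bfA})\le F((1-\theta)\hat{\bfA}+\theta\bfA)\le(1-\theta)F(\hat{\bfA})+\theta F(\bfA)-\tfrac12\theta(1-\theta)\|\bfB\|_{\bx}^{2}.
\]
Subtracting $F(\hat{\bfA})$, dividing by $\theta$, and letting $\theta\to0$ gives $F(\hat{\bfA})+\frac12\|\bfB\|_{\bx}^{2}\le F(\bfA)$, that is,
\begin{equation}\label{eq:basic}
\|\hat{\bfA}-\bfA_{0}\|_{\bx}^{2}-\|\bfA-\bfA_{0}\|_{\bx}^{2}\le2\langle\bfM_{N},\bfB\rangle+2\big(h(\bfA)-h(\hat{\bfA})\big)-\|\bfB\|_{\bx}^{2}.
\end{equation}

Take $\tau=\phi(s)\vee\log(4/\epsilon_{0})=\bar{s}\log(2ed^{2}/s)$.
With probability at least $1-\epsilon_{0}/2-\delta_{N}$, both \eqref{eq:norms} and the bound of Lemma~\ref{lem:martingale} hold, and this event does not depend on $\bfA$.
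On it, with $\rho=\gamma\sqrt{\tau}$ and $R=\sum_{j>s}\mu_{j}B_{j}^{\sharp}$, we claim that
\begin{equation}\label{eq:three}
2\langle\bfM_{N},\bfB\rangle\le\rho\|\bfB\|_{2}+R,\qquad
h(\bfB)\le\rho\|\bfB\|_{2}+R,\qquad
h(\bfA)-h(\hat{\bfA})\le\rho\|\bfB\|_{2}-R.
\end{equation}
In view of \eqref{eq:weights}, the first bound is Lemma~\ref{lem:martingale} and the second is the Cauchy--Schwarz inequality.
For the third, enumerate the positions so that $|A_{j}|$ is non-increasing, whence $A_{j}=0$ for $j>s$, and so that $|B_{s+1}|\ge\dots\ge|B_{d^{2}}|$.
For $j>s$, at most $j-1$ entries of $\bfB$ exceed $|B_{j}|$ in absolute value, so $|B_{j}|\ge B_{j}^{\sharp}$. Thus
\[
h(\hat{\bfA})\ge\sum_{j}\mu_{j}|A_{j}+B_{j}|\ge h(\bfA)-\sum_{j\le s}\mu_{j}|B_{j}|+R\ge h(\bfA)-\rho\|\bfB\|_{2}+R.
\]

Add $h(\bfB)$ to both sides of \eqref{eq:basic}, and apply \eqref{eq:three} and \eqref{eq:norms}. The terms in $R$ cancel, leaving
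\[
\|\hat{\bfA}-\bfA_{0}\|_{\bx}^{2}+h(\bfB)-\|\bfA-\bfA_{0}\|_{\bx}^{2}\le4\rho\|\bfB\|_{2}-\frac{\kappa_{\min}}{2}\|\bfB\|_{2}^{2}\le\frac{8\rho^{2}}{\kappa_{\min}}.
\]
The right-hand side equals $\Delta_{\Lasso}$ for Lasso and $\Delta_{\Slope}$ for Slope.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:lasso} and~\ref{cor:slope}]
On the same event, take $\bfA=\bfA_{0}$, and use \eqref{eq:norms} and $\lambda_{j}\ge\sqrt{\log2}$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(Step i) We first choose the hypotheses.
The corner $\{(i,j)\colon i>d/2\ge j\}$ contains $n=\lceil d/2\rceil\lfloor d/2\rfloor\ge d^{2}/5$ positions.
Put $k=s\wedge n\ge s/5$, and choose in the corner $k$ disjoint blocks of $m=\lfloor n/k\rfloor\ge d^{2}/(10s)$ positions each.
Let $\mathcal{A}$ consist of the matrices that vanish outside the blocks and have exactly one non-zero entry in each block, with value in $\{a/32,2a/32,\dots,a\}$.
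Each block then has $L=32m\ge32\vee(ed^{2}/s)$ possible patterns, any two of which are at least $a/32$ apart in $\|\cdot\|_{\infty}$.
Every $\bfA\in\mathcal{A}$ satisfies $\|\bfA\|_{0}=k\le s$, $\|\bfA\|_{\infty}\le a$, and $\bfA^{2}=\bfO$.

(Step ii) Under $\Pr_{\bfA}$ with $\bfA\in\mathcal{A}$, the identity $\bfA^{2}=\bfO$ gives $\bfA\bx_{i}(t)=\bfA(\bxi_{i}+\bw_{i}(t))$.
Also, \eqref{eq:loss} reads $-\Loss_{N}(\bfA)=\frac12\|\bfA\|_{\bx}^{2}+\langle\bfM_{N},\bfA\rangle$. Hence
\begin{equation}\label{eq:kl}
\E_{\bfA}[-N\Loss_{N}(\bfA)]=\frac{N}{2}\int_{0}^{T}\left(\tr(\bfA\bSigma\bfA^{\top})+t\|\bfA\|_{2}^{2}\right)\diff t
\le\frac{Nka^{2}}{4}\left(2T\|\bSigma\|_{\op}+T^{2}\right)\le\frac{k}{4}\log L.
\end{equation}
Given the initial values and the first $\lfloor d/2\rfloor$ coordinates of each $\bw_{i}$, the variable $N\langle\bfM_{N},\bfA\rangle$ is centred Gaussian with variance $N\|\bfA\|_{\bx}^{2}$.
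So the stochastic exponential $e^{N\Loss_{N}(\bfA)}$ has mean one.
By Girsanov's theorem \citep[Theorem~3.5.1]{karatzas1991}, reweighting by it removes the drift: $\E_{\bfA}[Ze^{N\Loss_{N}(\bfA)}]=\E_{\bfO}[Z]$ for every non-negative function $Z$ of the data.

(Step iii) Let $H(\bfA)$ be the number of blocks $J$ with $\|(\hat{\bfA}-\bfA)_{|J}\|_{\infty}<a/64$.
For fixed data, at most one of the $L$ patterns of each block meets this condition.
Therefore the average of $L^{H(\bfA)}$ over $\bfA\in\mathcal{A}$, which factorizes over the blocks, is at most $((2L-1)/L)^{k}\le2^{k}$.
Let $\bar{\E}$ denote expectation when $\bfA$ is uniform on $\mathcal{A}$ and the data follow $\Pr_{\bfA}$. Then
\[
\bar{\E}\left[L^{H(\bfA)}e^{N\Loss_{N}(\bfA)}\right]=\E_{\bfO}\Bigg[\frac{1}{|\mathcal{A}|}\sum_{\bfA\in\mathcal{A}}L^{H(\bfA)}\Bigg]\le2^{k}.
\]
Jensen's inequality and \eqref{eq:kl} give $\bar{\E}[H(\bfA)]\log L\le k\log2+(k/4)\log L$, and so $\bar{\E}[H(\bfA)]\le k/2$.
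By Markov's inequality, some $\bfA\in\mathcal{A}$ has $\Pr_{\bfA}(H(\bfA)<3k/4)\ge1/3$.
On that event, more than $k/4\ge s/20$ entries of $\hat{\bfA}-\bfA$ are at least $a/64$ in absolute value.
Consequently $\|\hat{\bfA}-\bfA\|_{p}\ge(s/20)^{1/p}a/64\ge s^{1/p}a/1280$ for all $p\in[1,\infty]$.
\end{proof}

\section{Oracle inequality under $d\not\ll N$}\label{app:large}

Appendix~C of \citet{nakakita2025} gives a further inequality for Lasso, with a larger tuning parameter and without the requirement $d\ll N$.
It assumes $N\ge\tr(\bSigma)/\|\bSigma\|_{\op}$, and its leading constant exceeds one.
Combining Lemma~\ref{lem:eigen} with the usual restricted eigenvalue argument \citep[cf.][]{loh2012,ciolek2020,marushkevych2026frac} gives the following stronger version.

\begin{theorem}
Let Assumption~\ref{assm} hold, $s\in\{1,\dots,d^{2}\}$, and $\epsilon_{0}\in(0,1)$. Suppose that
\[
\lambda_{\Lasso}\ge\sqrt{\frac{8\kappa^{\ast}\log(4d^{2}/\epsilon_{0})}{N}},\qquad
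N\ge\left(\frac{272\beta}{\kappa_{\min}}\right)^{2}\left(2s\log\frac{13d^{2}}{s}+\log\frac{4}{\epsilon_{0}}\right).
\]
Then, with probability at least $1-\epsilon_{0}$,
\[
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{\bx}^{2}\le\inf_{\|\bfA\|_{0}\le s}\left\{\|\bfA-\bfA_{0}\|_{\bx}^{2}+\frac{8\lambda_{\Lasso}^{2}\|\bfA\|_{0}}{\kappa_{\min}}\right\}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\kappa_{\min}/68$ and $k=(2s)\wedge d$.
Let $Q'$ be the event that every $k\times k$ principal submatrix of $\bfD$ has operator norm at most $\eta$.
Since $\binom{d}{k}9^{k}\le(13d^{2}/s)^{2s}$, Lemma~\ref{lem:eigen} gives $\Pr(Q')\ge1-\epsilon_{0}/2$.
On $Q'$, the diagonal entries of $\hat{\bfC}_{N}$ are at most $\kappa^{\ast}$, so \eqref{eq:mgf} holds with $Q'$ in place of $Q_{N}$ whenever $\|\bfB\|_{0}=1$.
Chernoff's bound yields
\[
\Pr\left(Q'\cap\{2\|\bfM_{N}\|_{\infty}>\lambda_{\Lasso}\}\right)\le2d^{2}\exp\left(-N\lambda_{\Lasso}^{2}/(8\kappa^{\ast})\right)\le\epsilon_{0}/2.
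\]
From now on, suppose that $Q'$ occurs and $2\|\bfM_{N}\|_{\infty}\le\lambda_{\Lasso}$.

Write $\bv\in\R^{d}$ as $\bv_{1}+\bv_{2}+\cdots$, where $\bv_{1}$ keeps the $s$ largest coordinates in absolute value, $\bv_{2}$ the next $s$, and so on.
Then $\|\bv_{l+1}\|_{2}\le\|\bv_{l}\|_{1}/\sqrt{s}$ and $|\bv_{l}^{\top}\bfD\bv_{l'}|\le\eta\|\bv_{l}\|_{2}\|\bv_{l'}\|_{2}$, so
\[
|\bv^{\top}\bfD\bv|\le\eta\left(\|\bv\|_{2}+\|\bv\|_{1}/\sqrt{s}\right)^{2}\le2\eta\left(\|\bv\|_{2}^{2}+\|\bv\|_{1}^{2}/s\right).
\]
Summing over the rows of a matrix $\bfB$ with $\|\bfB\|_{1}\le4\sqrt{s}\|\bfB\|_{2}$, we get $\|\bfB\|_{\bx}^{2}\ge(\kappa_{\min}-34\eta)\|\bfB\|_{2}^{2}=\kappa_{\min}\|\bfB\|_{2}^{2}/2$.

Now let $\bfA$ have support $J$ with $|J|\le s$, and put $\bfB=\hat{\bfA}_{\Lasso}-\bfA$.
Since $\|\bfA\|_{1}-\|\hat{\bfA}_{\Lasso}\|_{1}\le2\|\bfB_{|J}\|_{1}-\|\bfB\|_{1}$, inequality \eqref{eq:basic}, which holds for every tuning parameter, gives
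\[
\|\hat{\bfA}_{\Lasso}-\bfA_{0}\|_{\bx}^{2}-\|\bfA-\bfA_{0}\|_{\bx}^{2}\le\lambda_{\Lasso}\left(4\sqrt{|J|}\,\|\bfB\|_{2}-\|\bfB\|_{1}\right)-\|\bfB\|_{\bx}^{2}.
\]
The right-hand side is negative if $\|\bfB\|_{1}>4\sqrt{s}\|\bfB\|_{2}$.
Otherwise it is at most $4\lambda_{\Lasso}\sqrt{|J|}\,\|\bfB\|_{2}-\kappa_{\min}\|\bfB\|_{2}^{2}/2\le8\lambda_{\Lasso}^{2}|J|/\kappa_{\min}$.
\end{proof}

\end{document}
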